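# Recommender Systems without Commitment: Slow Motion and Fixed-Length Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** A benevolent recommender privately advises myopic users about a product that is unattractive ex ante, and learns from those who try it. We ask what remains of her optimal policy when she cannot commit to it. With one product, an initial research signal that is sometimes favorable, and arbitrary discrete feedback, every optimal policy is played, trial for trial, in a cheap-talk equilibrium in which a public timer slows its early steps. Delay dissipates the gain: with or without the timer, and at any discount factor, no equilibrium yields more than one round of persuasion followed by full learning. In the breakthrough model of Che and Hörner (2018), every equilibrium is strictly worse than full transparency whenever the prior is unfavorable and the optimal policy over-recommends. A large catalog reverses the conclusion. If titles are independent, quality is binary and feedback is conditionally i.i.d., equilibria in which users receive lists of preset length attain the commitment value as the catalog grows. Without binary quality, every catalog can fall short by a fixed amount. *JEL Codes:* C73, D82, D83.

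## I. Introduction

A platform learns whether a new book or movie is good only if someone tries it, and each user would rather that someone else did. The theory of incentivized exploration, begun by Kremer, Mansour and Perry (2014) and Che and Hörner (2018), offers a remedy. The platform mixes a few unwarranted recommendations, which Che and Hörner call "spam," with its sincere ones. The resulting trials make it better informed, so it can send more spam the next day. Credibility compounds, and a small initial advantage in information is enough to reach nearly efficient learning.

This remedy requires commitment, even from a platform that cares only about its users. A designer who finds exploration worthwhile would like it to happen now. The optimal policy tells her to wait, and no user can see whether she does. Che and Hörner defend the assumption informally. In particular, they suggest that a platform with many titles can bind itself by limiting how many it recommends. The current paper asks how much rests on commitment, and whether that suggestion is right.

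In our game, each user sees only the date and his own message, and would not consume on the prior alone. The designer begins with a research signal that is sometimes favorable. For her to follow the optimal policy willingly, something must make early exploration costly to her. We study two things that can: time, and space on a list.

First, time always works. With one title and an arbitrary process of discrete feedback, every optimal commitment policy is an equilibrium outcome once users listen only when a public timer rings (Proposition 2). The same trials occur in the same order, but later. The delays are the Lagrange multipliers of the commitment problem, and the key step is to show that these multipliers fall over time.

Second, paying with time dissipates the gain. Welfare in that equilibrium lies between the value of the initial research alone and the value of a single round of persuasion followed by full learning. The upper bound holds for every equilibrium, timed or not, and does not depend on the discount factor (Proposition 3). In Che and Hörner's own continuous-time model, which has ongoing research, the conclusion is starker. If the prior is unfavorable and their optimal policy spams, every equilibrium is strictly worse than full transparency (Proposition 5).

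Third, space on a list can do the same job at no cost. Suppose that there are many independent titles, that quality is binary, and that feedback is i.i.d. given quality. Then equilibria in which each user is shown a preset number of titles approach the commitment value, at every discount factor (Proposition 6). No timer is needed, and no user observes the past. This establishes a version of Che and Hörner's suggestion for general noisy feedback. It has two limits. No fixed catalog size suffices as research becomes scarce (Proposition 7). And if quality is not binary, no catalog need suffice at all (Proposition 8).

Section II gives an example and Section III the model. Sections IV, V and VI contain the three main results, and Section VII the two limits. Section VIII discusses related work, and Section IX concludes. All proofs are in the appendices.

## II. Illustrative Example

A movie yields $+1$ to every viewer with probability $1/3$, and $-1$ otherwise. One agent arrives at each date, and one viewing reveals the quality to the designer. Her research reveals it beforehand with probability $\varepsilon$, which for now equals $2^{-n}$ with $n\ge1$. Her discount factor is $\delta\ge 1/2$, and welfare is measured per period. Under full transparency, agents watch only a movie known to be good, so welfare is $\varepsilon/3$.

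Suppose the designer is informed with probability $z$. She recommends the movie if she knows it is good, and spams with unconditional probability $x$. An obedient agent gets $(z-x)/3$, so she can set $x=z$. With commitment, $z$ therefore doubles each period, and welfare is $\delta^n/3$. This tends to the full-information value $1/3$ as $\delta\to1$.

Now remove commitment. Suppose that only some agents listen, and let $D_t$ be the discount weight of the $t$-th listener. An uninformed designer who spams listener $t$ rather than listener $t+1$ gains an amount proportional to $2D_{t+1}-D_t$. She is willing to randomize only if $D_{t+1}=D_t/2$. So the doubling policy is an equilibrium if the first $n$ listeners are spaced one half-life of discounting apart. Welfare is then
$$2^{-(n-1)}\,\delta/3=2\delta\varepsilon/3 .$$
Each doubling of credibility after the first is paid for by a halving of the future. Patience does not help, because a more patient designer must be made to wait longer.

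Finally, suppose there are many such movies, and each agent expects a list of given length. The designer cannot add an untested movie without dropping another. We will see that she then fills the list honestly, and that its length can grow geometrically with no pauses.

## III. Model

**Information.** One agent arrives at each date $t=0,1,\dots$ and decides whether to consume a product. Consumption yields a net expected payoff $X\in[-1,1]$, the same for all agents, and abstention yields zero. The designer observes a research signal $S_0$ before date 0. She sees whether each agent consumes, and the $n$-th consumption, or *trial*, gives her a signal $S_n$. Signals take countably many values. Otherwise the joint distribution of $(X,S_0,S_1,\dots)$ is arbitrary.

Let $m_n:=E[X\mid S_0,\dots,S_n]$. Only conditional expectations of $X$ matter, so we take $X=\lim m_n$. Writing $x^+:=\max\{x,0\}$, we assume throughout that
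$$E[X]<0<E[m_0^+].$$
Thus the prior is unfavorable, but research is sometimes favorable.

**Policies.** A *policy* decides at each date, possibly at random, whether to recommend ($a_t=1$) or not ($a_t=0$), on the premise that agents obey. Its *surplus* and *volume* at date $t$ are
$$\pi_t:=E[a_tX],\qquad q_t:=E[a_t],$$
and its welfare is $(1-\delta)\sum_t\delta^t\pi_t$, where $\delta\in(0,1)$. It is *obedient* if $\pi_t\ge0$ for all $t$. Advice to abstain is then followed too, since $E[X]-\pi_t<0$.

We use two facts repeatedly. First, the set of attainable sequences $(\pi,q)$ is convex and compact in the product topology. Indeed, policies can be mixed, and $(\pi_t,q_t)$ is continuous in the countably many recommendation probabilities. Second, an extra trial never restricts the designer. She can use her signals in order and act as if she had not yet seen the latest one.

**The game without commitment.** At each date, the designer sends a costless private message from a set rich enough for the constructions below. The agent observes the date and this message only, and maximizes his own payoff. The designer maximizes welfare. Our upper bounds apply to all Nash equilibria. The discrete-time equilibria that we construct are perfect Bayesian.

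In Sections IV and V, we also let the players coordinate on a public *timer*. It rings at dates $0=T_0<T_1<\cdots$, with gaps that are independent of each other and of everything else. In a *timed equilibrium*, messages between rings are uninformative and those agents abstain. Play at a ring depends on its number $t$, not on its date. The designer thus gives ring $t$ the weight $D_t:=E[\delta^{T_t}]$, and
$$D_0=1,\qquad 0<D_{t+1}\le\delta D_t. \tag{1}$$
Every sequence satisfying (1) arises from geometrically distributed gaps. An ordinary equilibrium is the case $T_t=t$.

**Benchmarks.** We compare equilibrium welfare with four values.

- **Research only:** $\underline W:=E[m_0^+]$. This is the surplus at every date from recommending exactly when $m_0>0$.
- **One-shot persuasion:**
$$\overline W:=\max\{E[a(S_0)X^+]\;:\;0\le a\le1,\ E[a(S_0)X]\ge0\}.$$
This is the value of making one credible recommendation, learning $X$ fully if it is made, and abandoning the product otherwise. Clearly $\overline W\ge\underline W$.
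- **Second best:** $W^{SB}$, the highest welfare of an obedient policy. By the revelation principle, this is the value with commitment.
- **Full information:** $W^{FI}:=E[X^+]$.

In the example, $\underline W=\varepsilon/3$, $\overline W=2\varepsilon/3$ and $W^{FI}=1/3$.

## IV. The Optimal Policy in Slow Motion

A multiplier on agent $t$'s obedience constraint raises his weight in the objective. Delay also changes weights, but by (1) it can only make the designer less patient. So delay can reproduce the multipliers only if they fall over time.

They do. For later use, we allow slack in the constraints. For $s\in[0,\underline W)$, let $[P_s]$ be the problem of maximizing welfare subject to $\pi_t\ge s$ for all $t$.

**Lemma 1.** *There is a sequence $\Lambda_0\ge\Lambda_1\ge\dots\ge1$ such that every solution of $[P_s]$ maximizes $\sum_t\Lambda_t\delta^t\pi_t$ over all policies. Each solution has a first date $b$ with $\pi_b>s$, and $\Lambda_t=1$ for all $t\ge b$.*

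To see why, imagine that the designer could save the surplus left to one agent and spend it on spamming a later one. The multipliers of that relaxed problem fall over time by construction. The proof shows that she gains nothing from saving. If she starts a run of trials just after a date with unspent surplus, she does at least as well to start it a day earlier.

**Proposition 2.** *Take any second-best policy, and let $\Lambda$ be given by Lemma 1 with $s=0$. There is a timed equilibrium, with weights $D_t=\Lambda_t\delta^t/\Lambda_0$, in which the designer carries out step $t$ of that policy at ring $t$ and the agent obeys. From some ring on, the timer rings at every date. Welfare equals $W^{SB}/\Lambda_0$ and is at least $\underline W$.*

Lack of commitment therefore need not change what is learned or how many agents are spammed. It changes when these things happen. Welfare is divided by the shadow value of the first agent's surplus. The next section shows that this shadow value is large whenever commitment achieves much more than one round of persuasion.

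## V. The Limits of a Single Title

One might hope to do better with richer messages, or with agents who randomize. The following bound covers all such equilibria.

**Proposition 3.** *Every equilibrium, ordinary or timed, has welfare at most $(1-\delta)\underline W+\delta\overline W$. In particular, the equilibrium of Proposition 2 satisfies*
$$\underline W\ \le\ W^{SB}/\Lambda_0\ \le\ \overline W .$$

The example attains $\delta\overline W$, so the bound is tight as $\delta\to1$. The proof does not use countability of the signals. It thus also covers the two-action setting of Kremer, Mansour and Perry with discounting, where $S_0$ is the reward of the first action and $X$ is the difference in rewards.

The logic resembles Hotelling's (1931) rule. Consider a designer who passes up the first listener. She could instead move her whole plan one listener forward, and so earn the interest on it. Since she does not, that interest cannot be positive. All the interest on equilibrium surplus must therefore come from histories in which she starts at once. The first listener's incentives limit those histories to a single round of persuasion.

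This determines when patience restores efficiency. Let $H$ be the event that $\Pr[X>0\mid S_0]>0$, so that research leaves some hope.

**Corollary 4.** *With commitment, $W^{SB}\to W^{FI}$ as $\delta\to1$. Without commitment:*

*(i) If $E[X;H]\ge0$, then for every $\delta$ some unconstrained optimal policy is obedient and is an ordinary equilibrium.*

*(ii) If $E[X;H]<0$, then $\overline W<W^{FI}$, so the loss is bounded away from zero over all $\delta$ and all equilibria.*

Efficiency is thus approachable only if there was no incentive problem to begin with.

**Breakthrough news and ongoing research.** Che and Hörner's model differs from ours in having continuous time, a unit flow of agents and research that never stops. It admits a sharper result.

The product is good with prior probability $p^0$. It is worth 1 if good and 0 if bad, and costs $c\in(p^0,1)$. If it is good and a flow $x_t$ consumes, conclusive news reaches the designer at rate $\lambda(\rho+x_t)$, with $\rho>0$. The discount rate is $r$. Let $k:=c/(1-c)$ and $\ell^0:=p^0/(1-p^0)$. Absent news, the designer's odds follow $\dot\ell_t=-\lambda(\rho+x_t)\ell_t$. By their Proposition 1, the commitment policy spams a fraction $\hat\alpha(\ell_t)$ until the odds fall to $\ell^*$, where
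$$\hat\alpha(\ell):=\frac{\ell^0-\ell}{k-\ell},\qquad \ell^*:=\frac{k(r+\lambda\rho)}{r+\lambda\rho+\lambda}.$$

Without commitment, let $\beta_t$ be the highest probability of consumption that a message induces at $t$. Some message induces abstention, so by splitting her audience the designer can obtain any flow in $[0,\beta_t]$. She chooses $\beta_t$ after good news and some $x_t\le\beta_t$ before it. In units of $(1-p^0)(1-c)$, the agents' surplus is
$$u_t=\beta_t(\ell^0-\ell_t)-x_t(k-\ell_t).$$
An equilibrium is a measurable pair $(\beta,x)$ such that $x$ maximizes $\int e^{-rt}u_t\,dt$ given $\beta$, and $u_t\ge0$, with equality when $\beta_t<1$. The designer's best response is unique, so she never randomizes over paths.

**Proposition 5.** *Suppose $\ell^*<\ell^0<k$.*

*(i) Every equilibrium has strictly lower welfare than full transparency.*

*(ii) The following is an equilibrium. While $\ell_t>\ell^*$,*
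$$\beta_t=\Big(\frac{r(k-\ell_t)}{\lambda\ell_t}-\rho\Big)^{+},\qquad x_t=\beta_t\,\hat\alpha(\ell_t).$$
*Afterward, $\beta_t=1$ and $x_t=0$.*

In part (ii), the designer uses the same spam rule and the same cutoff as under commitment, but agents follow her only with probability $\beta_t$. As for part (i), note that full transparency makes no use of user feedback here, since nobody consumes before good news arrives. A benevolent platform that cannot commit does worse than one that only publishes its own research.

## VI. Catalogs and Lists

Now let there be $J$ titles, released together, each an independent copy of the product in Section III. An agent may consume any subset and receives the sum of the payoffs. Each title he consumes generates feedback. He still sees only the date and one private message. Welfare is measured per title, and from here on there is no timer. Let $W_J$ be the supremum of equilibrium welfare.

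Extra titles are of no use under commitment. Whatever the messages, the consumption of any one title defines an obedient policy, with the other titles acting as a randomization device. So the commitment value remains $W^{SB}$, and $W_J\le W^{SB}$.

In a *list equilibrium*, there are numbers $L_0,L_1,\dots$, fixed in advance. The designer names exactly $L_t$ titles at date $t$, and the agent consumes these. Any other message is read as a particular list of length $L_t$. Nothing outside the game enforces the length.

Say that the model has *binary quality* if $X$ takes two values and, given $X$, the signals $S_1,S_2,\dots$ are i.i.d. and independent of $S_0$, with a distribution that depends on $X$. This allows good news, bad news and inconclusive reviews of any kind.

**Proposition 6.** *With binary quality, $W_J\to W^{SB}$ as $J\to\infty$, for every $\delta$. The limit is approached by list equilibria.*

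A list controls how many titles are recommended, but not which. Since recommendations determine what the designer learns, she might drop a proven title to test a doubtful one. She would then recommend as often as promised while violating obedience.

The proof rules this out by comparing two problems. With commitment, the designer acts as if she had distorted *weights* on dates, and by Lemma 1 these weights decrease. With a long list, she has her true weights but acts as if she paid a *price* for each slot. We show that with any decreasing weights and any prices, she recommends the titles about which she is most optimistic. Such a policy is pinned down by its volumes. Setting the list lengths to match the second-best volumes therefore reproduces the second best. Unlike delay, the shadow price of a slot uses up nothing.

## VII. Extensions

### VII.A. The Size of the Catalog

Proposition 6 fixes the research technology and lets the catalog grow. The order matters.

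**Proposition 7.** *Assume binary quality. Suppose that, with probability $1-\varepsilon$ and independently of quality, research on a title returns a blank.*

*(i) For each $J$, there are $C,\kappa>0$, independent of $\delta$ and $\varepsilon$, such that $W_J\le C\varepsilon^{\kappa}$.*

*(ii) In the example of Section II, with any $\varepsilon>0$, let $J\ge\max\{2/\varepsilon,162\}$. There is a list equilibrium, the same for all $\delta$, whose welfare is at least $W^{FI}-1/\sqrt J$ in the limit as $\delta\to1$.*

In the example, then, it suffices that the catalog have a fair chance of containing one title already known to be good.

### VII.B. Unequal Stakes

Binary quality cannot be dropped from Proposition 6. Let $S_0$ take the values $O$, $A$ and $B$ with equal probability. The first trial reveals an independent fair coin. In units of $1/6$, the payoff $X$ is:

| | $O$ | $A$ | $B$ |
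|---|---|---|---|
| heads | $1/2$ | $2$ | $3$ |
| tails | $1/2$ | $-3$ | $-6$ |

**Proposition 8.** *In this example, $\sup_J W_J<W^{SB}$ for every $\delta>2/3$.*

With commitment, the designer explores type $A$ first, because it builds more credibility per unit of spam. Left to herself, she would rather give the early slots to type $B$, which has the higher present value. Agents cannot detect the substitution.

## VIII. Related Literature

Kremer, Mansour and Perry (2014) and Che and Hörner (2018) derive optimal recommendation policies under commitment. Papanastasiou, Bimpikis and Savva (2018), Mansour, Slivkins and Syrgkanis (2020) and Sellke and Slivkins (2021) extend the analysis to noisy feedback and several products. Slivkins (2023) surveys this work and notes its reliance on commitment. Immorlica et al. (2020) reduce the trust required of users, but keep a fixed disclosure rule.

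Closest on the technical side is Lyu (2024). He applies Lagrangian duality to the commitment problem with binary quality and general signals, and shows that date-specific belief cutoffs are optimal. The cutoff form of the second best is thus his result. We derive it again because we need it with slack constraints and with prices. Lemma 1 holds for arbitrary quality and feedback.

Smirnov and Starkov (2025) study cheap talk by altruistic reviewers who want their successors to experiment. Their conflict of interest is ours, but each sender speaks once and withheld information is lost. Our sender accumulates information and chooses when to explore. We are not aware of earlier counterparts to Propositions 2 and 5. That waiting can replace a price, and dissipate the rent, is familiar from Barzel (1974).

The idea of limiting the number of recommended titles is Che and Hörner's (2018, Section III and footnote 18), who have staggered releases in mind. Linking decisions through quotas is due to Jackson and Sonnenschein (2007), and the credibility of rankings to Chakraborty and Harbaugh (2007). Renault, Solan and Vieille (2013) and Jain (2026) study how repetition substitutes for commitment. In these papers, what the sender learns does not depend on what she recommends. That dependence is the difficulty in Proposition 6. The undetectable deviation behind Proposition 8 is of the kind studied by Lin and Liu (2024).

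We also borrow three tools. The benchmark $\overline W$ is a persuasion problem in the sense of Kamenica and Gentzkow (2011). Recursions for the advantage of a trial are classical in bandit theory (Feldman 1962; Berry and Fristedt 1985). Replacing a list length by a constraint on expected volume follows Whittle (1988).

## IX. Conclusion

Commitment lets a recommender ration her own exploration. With one title, agents can impose the same rationing only by not listening, and the gain from compounding is lost. With many titles of binary quality, the length of a list imposes it at a cost that vanishes as the catalog grows.

Some questions remain. Propositions 2 and 6 assume that research takes place before release. Proposition 3 covers timers, but not arbitrary correlation devices. We have not determined the smallest adequate catalog, or the limit of $W_J$ when quality is not binary.

## Appendix I. Proofs of Lemma 1 and Proposition 2

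*Proof of Lemma 1.* Let $Z_t:=\sum_{i\le t}\delta^i(\pi_i-s)$. For $\eta\ge0$, consider the relaxed problem
$$[R_\eta]\qquad \max\ \sum_t\delta^t\pi_t+\eta\sum_t(\delta/2)^tq_t\quad\text{subject to } Z_t\ge0\text{ for all }t .$$
The second term serves only to break ties. Solutions of $[R_\eta]$ and $[P_s]$ exist by compactness.

*Step 1: multipliers.* We use the following theorem (Luenberger 1969, Section 8.3). Let a concave objective with finite constrained supremum be maximized over a convex set, subject to an affine map $Z$ lying in the positive cone of a normed space. Suppose some point is mapped into the interior of the cone. Then there is a positive continuous functional $\mu$ such that every solution maximizes the objective plus $\mu(Z)$ over the convex set, and has $\mu(Z)=0$.

Here $Z$ lies in the space of convergent sequences, and the research-only policy has $Z_t\ge\underline W-s>0$ for all $t$. So there are summable multipliers $\mu_t\ge0$, and a multiplier $\mu_\infty\ge0$ on $\lim Z_t$. Every solution maximizes
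$$\sum_t w_t\pi_t+\eta\sum_t(\delta/2)^tq_t,\qquad w_t:=\delta^t\Big(1+\mu_\infty+\sum_{i\ge t}\mu_i\Big), \tag{2}$$
over all policies. Moreover $w_{t+1}\le\delta w_t$, with equality if $Z_t>0$. A maximizer of (2) recommends almost surely whenever the posterior mean is positive, since an extra trial never restricts the designer.

*Step 2: if $\eta>0$ and $Z_t>0$, then $\pi_{t+1}\ge\pi_t$.* Suppose the event $F:=\{a_t=0,\ a_{t+1}=1\}$ has positive probability. On $F$, let $\tau\in\{1,2,\dots,\infty\}$ be the length of the unbroken run of trials that starts at $t+1$. Put $y_j:=E[X;F,\tau>j]$ for $j\ge0$, and $y_{-1}:=0$. A run ends only at a nonpositive posterior mean. Hence, for $j\ge1$,
$$y_j-y_{j-1}=-E[X;F,\tau=j]\ge0 .$$

Draw all of the policy's randomization in advance. Then $F$ is known at date $t$, since no signal arrives between $t$ and $t+1$. The run is preceded by an idle date and, if finite, followed by one. It can therefore be moved one date earlier, or one date later, with the rest of the policy unchanged. Moving it earlier raises (2) by $\Delta^-$, and moving it later lowers (2) by $\Delta^+$, where
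$$\Delta^-=\sum_{j\ge0}(w_{t+j}-w_{t+j+1})y_j+\eta B,\qquad \Delta^+=\sum_{j\ge0}(w_{t+j+1}-w_{t+j+2})y_j+\frac{\eta\delta}{2}B,$$
and $B:=(1-\delta/2)\sum_{j\ge0}(\delta/2)^{t+j}\Pr[F,\tau>j]>0$. Optimality requires $\Delta^-\le0\le\Delta^+$. But summation by parts gives
$$\delta\Delta^--\Delta^+=\sum_{j\ge0}(\delta w_{t+j}-w_{t+j+1})(y_j-y_{j-1})+\frac{\eta\delta}{2}B>0,$$
because the term $j=0$ vanishes and the others are nonnegative. So $F$ is null. Consequently $\pi_{t+1}-\pi_t=-E[X;a_t=1,a_{t+1}=0]\ge0$.

*Step 3: conclusion.* Take a solution of $[R_\eta]$ with $\eta>0$. At the first date, if any, with $\pi_t\ne s$, the constraint $Z_t\ge0$ forces $\pi_t>s$ and $Z_t>0$. By Step 2 and induction, both inequalities persist. So this solution is feasible for $[P_s]$.

The tie-breaking term lies between $0$ and $2\eta$. Letting $\eta\to0$ shows that $[P_s]$ and $[R_0]$ have the same value. Every solution of $[P_s]$ therefore solves $[R_0]$, and maximizes (2) with $\eta=0$. Its welfare is at least $\underline W>s$, so there is a first date $b$ with $\pi_b>s$. Then $Z_t\ge Z_b>0$ for $t\ge b$. Hence $\mu_t=0$ for $t\ge b$, and $\mu_\infty=0$. Set $\Lambda_t:=w_t/\delta^t$. □

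*Proof of Proposition 2.* By Lemma 1, $D$ satisfies (1), with $D_{t+1}=\delta D_t$ for $t\ge b$. Let agents obey at rings, and read any message other than a recommendation as advice to abstain. This is optimal for them, because the policy is obedient and the timer is independent of it.

The designer's payoff from a policy is $(1-\delta)\sum_tD_t\pi_t$, which the given policy maximizes by Lemma 1. Realized gaps only rescale her continuation payoff, so she gains nothing by conditioning on them. Off the path, let her continue optimally. This is an equilibrium. Since $\pi_t=0$ for $t<b$ and $\Lambda_t=1$ for $t\ge b$, its welfare is $W^{SB}/\Lambda_0$.

Finally, she could recommend at ring 0 exactly when $m_0>0$, and then run the policy one ring late. Therefore $\underline W+\sum_tD_{t+1}\pi_t\le\sum_tD_t\pi_t$. Whenever $\pi_t\ne0$, we have $D_t-D_{t+1}=(1-\delta)D_t$. So $\underline W\le(1-\delta)\sum_tD_t\pi_t$. □

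## Appendix II. Proofs of Proposition 3 and Corollary 4

*Proof of Proposition 3.* Let $b_t(y)$ be the probability that the agent at ring $t$ consumes after message $y$, and let $\beta_t:=\sup_yb_t(y)$. Since $E[X]<0$, some message has $b_t(y)=0$.

Discard the rings with $\beta_t=0$. If none remain, welfare is zero. Otherwise renumber the rest $0,1,\dots$ and call their weights $w_t$. If finitely many remain, all sums below stop at the last one. We have $w_0\le1$ and $w_t\le\delta w_{t-1}$. So $d_t:=w_{t-1}-w_t$ satisfies $(1-\delta)w_t\le\delta d_t$ and $\sum_{t\ge1}d_t\le1$.

Let $y_t$ be the message sent. In this proof, $a_t:=b_t(y_t)/\beta_t\in[0,1]$ and $\pi_t:=E[a_tX]$. Agent $t$ gets $\beta_t\pi_t$, so $\pi_t\ge0$. Welfare thus satisfies
$$W=(1-\delta)\sum_tw_t\beta_t\pi_t\le(1-\delta)\pi_0+\delta\sum_{t\ge1}d_t\pi_t .$$
Since $\pi_0\le\underline W$, it suffices to show that $\sum_{t\ge1}d_t\pi_t\le\overline W$.

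*Step 1: the designer's best response.* Let $f(n)$ be a bounded function of $S_0,\dots,S_n$ for each $n$. Write $Pf(n):=E[f(n+1)\mid S_0,\dots,S_n]$ and $m(n):=m_n$. Define the value $v_t$ and the advantage of a trial $G_t$ by
$$G_t=w_tm+Pv_{t+1}-v_{t+1},\qquad v_t=v_{t+1}+\beta_tG_t^+ . \tag{3}$$
The map from $v_{t+1}$ to $v_t$ is monotone and nonexpansive. Starting from zero at a finite horizon and passing to the limit yields a solution with $0\le v_t\le\sum_{i\ge t}w_i$.

Let $N_t$ be the number of trials before ring $t$. Messages and actions depend only on signals already seen. So at a history with $N_t=n$, the designer's beliefs are those given $S_0,\dots,S_n$. Telescoping (3) shows that any strategy gives her $1-\delta$ times
$$E[v_0(0)]-\sum_t\beta_tE\big[G_t^+(N_t)-a_tG_t(N_t)\big].$$
She can make the sum arbitrarily small, by choosing $a_t$ near 1 when $G_t(N_t)>0$ and $a_t=0$ otherwise. In equilibrium, therefore, almost surely
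$$a_tG_t(N_t)=G_t^+(N_t)\quad\text{for all }t. \tag{4}$$

*Step 2: the interest on her plan.* By (3), for $t\ge1$,
$$G_{t-1}=d_tm+G_t+\beta_t(PG_t^+-G_t^+).$$
Let $Y_t:=G_{t-1}^+(N_t)$. Evaluate this identity at $N_t$, multiply by $a_t$ and use (4):
$$Y_t\ \ge\ a_tG_{t-1}(N_t)=d_ta_tm(N_t)+(1-a_t\beta_t)G_t^+(N_t)+a_t\beta_tPG_t^+(N_t).$$
A trial occurs with probability $a_t\beta_t$. So the right side is the expectation of $d_ta_tX+Y_{t+1}$, given the designer's history including $y_t$. Let $h$ be her history just after agent 0 acts. Iterating, and using $Y_t\ge0$,
$$E\Big[\sum_{t\ge1}d_ta_tX\ \Big|\ h\Big]\le Y_1 . \tag{5}$$

*Step 3: the first listener.* Let $F$ be the event that $G_0(0)>0$ or agent 0 consumes. It is determined by $h$. Outside $F$, we have $N_1=0$ and $Y_1=0$. On $F$, we use $\sum_{t\ge1}d_ta_tX\le X^+$. By (5),
$$\sum_{t\ge1}d_t\pi_t\le E[X^+;F].$$
Given $(X,S_0,y_0)$, the probability of $F$ is at most $a_0$. Indeed, if $G_0(0)>0$ then $a_0=1$ by (4), and otherwise the probability is $a_0\beta_0$. Put $a(S_0):=E[a_0\mid S_0]$. The first message is independent of $X$ given $S_0$. Hence $E[X^+;F]\le E[a(S_0)X^+]$ and $E[a(S_0)X]=\pi_0\ge0$. So $E[X^+;F]\le\overline W$. □

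*Proof of Corollary 4.* Fix $n$ and an integer $M\ge1/\underline W$. Divide the first $Mn$ dates into $M$ blocks of length $n$. If $m_0>0$, recommend in all blocks. Otherwise, recommend in one block chosen uniformly at random. Afterward, recommend exactly when $m_n>0$. The surplus is at least $\underline W-1/M\ge0$ during the blocks, and $E[m_n^+]$ afterward. So $W^{SB}\ge\delta^{Mn}E[m_n^+]$. Let $\delta\to1$ and then $n\to\infty$.

(i) With $w_t=\delta^t$ and $\beta_t=1$, (3) gives $G_t=\delta^tG_0$. Recommending exactly when $G_0(N_t)>0$ is optimal among all policies. This policy never resumes after stopping, stops only at a nonpositive posterior mean, and never starts outside $H$. Hence $\pi_t=E[X;H]-E[X;H,a_t=0]\ge0$. Agents obey it, and the designer has no better reply.

(ii) The maximum defining $\overline W$ is attained, by compactness. If it equals $E[X^+]$, the maximizer has $a=1$ on $H$. Outside $H$, $X\le0$ almost surely. Then $E[aX]\le E[X;H]<0$, a contradiction. Now apply Proposition 3. □

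## Appendix III. Proof of Proposition 5

*Proof.* Let $A_t:=\int_0^tx_s\,ds$, so that $\ell_t=\ell^0e^{-\lambda\rho t-\lambda A_t}$. Use $x_t\ell_t=-\dot\ell_t/\lambda-\rho\ell_t$ and integrate by parts. Up to a term that does not depend on $x$, welfare $W:=\int_0^\infty e^{-rt}u_t\,dt$ equals
$$-\int_0^\infty e^{-rt}\big[(\beta_t+\rho+r/\lambda)\ell_t+rkA_t\big]dt .$$
This is strictly concave in $A$. Its derivative in the direction of another path $x'$ is $\int(x'_t-x_t)G_t\,dt$, where
$$G_t:=\int_t^\infty e^{-rs}\big[\lambda(\beta_s+\rho)\ell_s-r(k-\ell_s)\big]ds .$$
So $x$ is the best response if and only if, almost everywhere, $x_t=\beta_t$ where $G_t>0$ and $x_t=0$ where $G_t<0$. Also, if $\beta=1$ and $x=0$ from $t$ on, then
$$G_t=e^{-rt}k(\ell_t/\ell^*-1). \tag{6}$$

(i) If $x_t=\beta_t>0$, then $u_t=\beta_t(\ell^0-k)<0$, which equilibrium excludes. So $G_t=0$ almost everywhere on $\{x_t>0\}$. An absolutely continuous function has zero derivative almost everywhere on a level set. Hence, almost everywhere on $\{x_t>0\}$,
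$$\lambda(\beta_t+\rho)\ell_t=r(k-\ell_t).$$
Let $K_t:=\ell^0-\ell_t$, the designer's stock of credibility. At such dates,
$$\lambda x_t\ell_t=\frac{r\,x_t(k-\ell_t)}{\beta_t+\rho}=\frac{r(\beta_tK_t-u_t)}{\beta_t+\rho}\le r(K_t-u_t),$$
because $0\le\beta_tK_t-u_t\le\beta_t(K_t-u_t)$. Where $x_t=0$, we have $u_t\le K_t$, so again $\lambda x_t\ell_t\le r(K_t-u_t)$. Thus, almost everywhere,
$$\dot K_t\le\lambda\rho\ell_t+r(K_t-u_t).$$
Multiply by $e^{-rt}$ and integrate, using $K_0=0$ and the boundedness of $K$:
$$rW\le\int_0^\infty e^{-rt}\lambda\rho\ell_t\,dt\le\frac{\lambda\rho\,\ell^0}{r+\lambda\rho}.$$
The last expression is $r$ times the welfare of full transparency, which is the case $\beta\equiv1$, $x\equiv0$.

The second inequality is strict unless $x=0$ almost everywhere. In that case $W=\int e^{-rt}\beta_tK_t\,dt$, which equals the transparent value only if $\beta=1$ almost everywhere. But then (6) gives $G_t>0$ near $t=0$, so $x=0$ is not a best response.

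(ii) Let $T$ be the date at which $\ell_t$ reaches $\ell^*$. It is finite because $\rho>0$. Before $T$, $\beta_t$ is nondecreasing and at most $r/(r+\lambda\rho)<1$. Also $x_t\le\beta_t$ and $u_t=0$. After $T$, $u_t>0$. By (6), $G_T=0$ and $G_t<0$ for $t>T$. The dates before $T$ with $\beta_t>0$, if any, form an interval ending at $T$. The integrand of $G$ vanishes there, so $G_t=0$ on that interval. At earlier dates, $x_t=\beta_t=0$. So $x$ is the best response. □

## Appendix IV. Proof of Proposition 6

With binary quality, the posterior mean $m$ determines the distribution of the next posterior mean. Let $Pf(m)$ be the expectation of $f$ after one more trial. If $f$ is nondecreasing, so is $Pf$. Indeed, the posterior is nondecreasing in the prior and in the signal's likelihood ratio. And a higher prior shifts the distribution of that ratio upward, in the sense of first-order dominance.

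A *cutoff policy* has at each date a threshold such that, almost surely, it recommends when $m$ is above the threshold and does not when $m$ is below it.

**Lemma 9.** *(a) Two cutoff policies with the same volumes through date $T$ have the same surpluses through date $T$.*

*(b) Over a finite or infinite horizon, let the weights $w_t$ be positive, strictly decreasing and summable. Let the prices $\nu_t\in\mathbb R$ be absolutely summable. Every maximizer of $\sum_t(w_t\pi_t-\nu_tq_t)$ is a cutoff policy.*

*Proof.* (a) A cutoff policy recommends on the top mass $q_t$ of the date-$t$ distribution of $m$. This determines $\pi_t$ and the distribution of $m$ at $t+1$. Use induction.

(b) As in (3), define $G_t=w_tm-\nu_t+Pv_{t+1}-v_{t+1}$ and $v_t=v_{t+1}+G_t^+$. As in (4), a maximizer recommends when $G_t>0$ and does not when $G_t<0$. The definitions give
$$G_t=(w_t-w_{t+1})m-\nu_t+\nu_{t+1}+PG_{t+1}^++\min\{G_{t+1},0\}.$$
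So if $G_{t+1}$ is nondecreasing in $m$, then $G_t$ is strictly increasing. For a finite horizon $T$, start the induction from $w_{T+1}=\nu_{T+1}=0$ and $G_{T+1}=0$. For an infinite horizon, each $G_{t+1}$ is a limit of finite-horizon functions. It is therefore nondecreasing, and the formula again makes $G_t$ strictly increasing. □

*Proof of Proposition 6.* Fix $s\in(0,\underline W)$ and a date $T$.

*Step 1: a target policy.* Let $\sigma$ solve $[P_s]$, with surpluses $\pi_t$ and volumes $q_t$. Consider playing the research-only policy with probability $s/\underline W$, and a second-best policy otherwise. This is feasible for $[P_s]$. So $\sigma$ has welfare at least $(1-s/\underline W)W^{SB}$. By Lemmas 1 and 9(b), $\sigma$ is a cutoff policy. Since $\pi_t>0>E[X]$, we have $0<q_t<1$.

*Step 2: volumes pin down the target.* Write $V:=\sum_{t\le T}\delta^t\pi_t$ for the truncated value of a policy. For $q'\in[0,1]^{T+1}$, let $\Phi(q')$ be the maximum of $V$ over policies with volumes $q'$. This function is concave and finite, so it has a supergradient $\nu$ at the interior point $q=(q_0,\dots,q_T)$.

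Any policy attaining $\Phi(q)$ then maximizes $\sum_{t\le T}(\delta^t\pi_t-\nu_tq_t)$ over all policies. By Lemma 9, it is a cutoff policy through $T$, and has the same surpluses as $\sigma$ through $T$. In particular, $V(\sigma)=\Phi(q)$.

*Step 3: the finite catalog.* Let $L_t:=\lfloor Jq_t\rfloor$ for $t\le T$, and $L_t:=0$ afterward. Suppose agents consume the listed titles. Backward induction gives an optimal strategy for the designer. Make it symmetric by first relabeling the titles uniformly at random. Its treatment of title 1 is a policy $\sigma^J$ with volumes $L_t/J$, and its value per title is $V(\sigma^J)$.

We claim that $\liminf_JV(\sigma^J)\ge\Phi(q)$. Fix $\eta\in(0,1)$. The designer could run $\sigma$ independently on $\lfloor(1-\eta)J\rfloor$ titles, and use the others to fill each list to length $L_t$. The number recommended from the first group, divided by $J$, converges in probability to $(1-\eta)q_t$. This lies strictly between $q_t-\eta$ and $q_t$. So, with probability tending to one, the filling is possible at all $t\le T$. If it fails, let her continue arbitrarily. This strategy has value per title at least $(1-\eta)\Phi(q)-\eta(T+1)-o(1)$. Letting $\eta\to0$ proves the claim.

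By compactness, every limit point of the surpluses and volumes of $\sigma^J$ belongs to some policy. That policy has volumes $q$ through $T$ and attains $\Phi(q)$. By Step 2,
$$\pi_t(\sigma^J)\to\pi_t\ge s\qquad\text{for each }t\le T .$$

*Step 4: obedience.* For large $J$, we thus have $\pi_t(\sigma^J)>0$ and $0<L_t<J$ for all $t\le T$. By symmetry, every list of length $L_t$ is sent with positive probability. Given the list, the expected payoffs of a listed and of an unlisted title are
$$\frac{\pi_t(\sigma^J)}{L_t/J}>0\qquad\text{and}\qquad\frac{E[X]-\pi_t(\sigma^J)}{1-L_t/J}<0 .$$
After $T$, messages are uninformative and agents abstain. So we have a list equilibrium. Its welfare converges to
$$(1-\delta)V(\sigma)\ge(1-s/\underline W)W^{SB}-\delta^{T+1}.$$
Let $T\to\infty$ and $s\to0$, and recall that $W_J\le W^{SB}$. □

## Appendix V. Proofs of Propositions 7 and 8

*Proof of Proposition 7(i).* Fix an equilibrium. Call a message *active* if it leads to some consumption with positive probability. Let $\beta_t$ be the supremum of that probability over messages at date $t$, and choose a message $y_t^*$ attaining at least $\beta_t/2$. Let $z_t$ be the probability that the equilibrium message is active. Let $n_t$ be the probability that, before $t$, the designer has seen anything other than blanks.

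*Step 1: credibility grows only when agents listen.* After an active message, the agent expects some title to have a nonnegative payoff. A designer who has seen only blanks expects $E[X]<0$ from every title. Hence $z_t\le An_t$, where $A:=1+1/|E[X]|$. Also $n_t\le J\varepsilon+\sum_{i<t}\beta_iz_i$. By induction,
$$z_t\le AJ\varepsilon\exp\Big(A\sum_{i<t}\beta_i\Big). \tag{7}$$

*Step 2: agents cannot listen often.* Let $x_H>0$ be the high payoff, and let $\gamma>0$ be the probability that all $J$ titles have it. Because feedback is informative, there is a function $\phi$, bounded in absolute value by some $\bar\phi$, with $E[\phi(S_1)\mid X]=X$. An affine function of a suitable indicator will do. Given $X=x_H$, the partial sums of $\phi(S_n)$ form a random walk with positive drift. Choose $M$ so that this walk ever falls below $-M$ with probability at most $1/2$.

Consider the following deviation from date $s$ on. Whenever the equilibrium message is inactive, send $y_t^*$ instead. Keep a running sum of $\phi$ over these extra trials, and stop adding trials once it falls below $-M$. Otherwise, play as if the extra trials had not occurred. Feedback is conditionally i.i.d., so the distribution of the rest of play is unchanged.

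Given the qualities, the extra trials' expected payoff, discounted to $s$, equals the expected discounted sum of the increments of the running sum. That sum never falls below $-(M+J\bar\phi)$. By summation by parts, the payoff is therefore at least $-(M+J\bar\phi)$. If all titles are good, each extra trial pays $x_H$. The probability that all are good and that $y_t^*$ is substituted at $t$ is at least $\gamma/2-z_t$. As the deviation is unprofitable,
$$x_H\sum_{t\ge s}\delta^{t-s}\frac{\beta_t}{2}\Big(\frac\gamma2-z_t\Big)^+\le M+J\bar\phi .$$
Let $\tau\le\infty$ be the first date with $z_t>\gamma/4$. For every $s$,
$$\sum_{s\le t<\tau}\delta^{t-s}\beta_t\le B:=\frac{8(M+J\bar\phi)}{\gamma x_H}.$$
Since $1=\delta^i+(1-\delta)\sum_{s=1}^i\delta^{i-s}$, it follows that $\sum_{i<t}\beta_i\le B(1+(1-\delta)t)$ for $t\le\tau$.

*Step 3: conclusion.* By (7) and $e^{1-\delta}\le1/\delta$, we get $z_t\le AJe^{AB}\varepsilon\,\delta^{-ABt}$ for $t\le\tau$. For $t>\tau$, we have $z_t\le1<4z_\tau/\gamma$. Put $C':=4AJe^{AB}/\gamma$ and $\kappa:=\min\{1,1/(2AB)\}$. Then, for all $t$,
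$$z_t\le\min\{1,C'\varepsilon\delta^{-ABt}\}\le(C'\varepsilon)^\kappa\delta^{-t/2}.$$
Welfare per title is at most $(1-\delta)\sum_t\delta^tz_t\le2(C'\varepsilon)^\kappa$. □

*Proof of Proposition 7(ii).* Let $L_t:=\min\{2^{\lfloor t/2\rfloor},\lfloor J/3\rfloor\}$. The *honest* strategy lists titles known to be good first, then unknown titles, then titles known to be bad. Ties are broken uniformly at random.

*Honesty is optimal.* Unknown titles are exchangeable, so we may assume that any strategy tests them in a fixed order. Let $\Gamma(n)$ be the number of titles known to be good after $n$ tests, held constant once the unknown titles run out. Let $n_t$ be the number of slots, through date $t$, given to titles not then known to be good, with $n_{-1}=0$. Under any strategy,
$$n_t\ge\max\{n_{t-1},\ L_t+n_{t-1}-\Gamma(n_{t-1})\},$$
and bad titles have been consumed at least $n_t-\Gamma(n_t)+\Gamma(0)$ times. The honest strategy attains both bounds. Since $n-\Gamma(n)$ is nondecreasing, induction shows that it minimizes cumulative bad consumption at every date, for every realization. It is therefore optimal for every $\delta$. The same argument applies after any history.

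*Agents obey.* Let $\tilde g_t$ be the number of good titles that list $t$ would contain if unknown titles never ran out, and let $r_t:=E[\tilde g_t]/L_t$. Good titles stay on the list, and each other slot is good with probability at least $1/3$. So
$$r_t\ge\frac13+\frac23\cdot\frac{L_{t-1}}{L_t}\,r_{t-1}.$$
Research finds some good title with probability at least $1-e^{-2/3}>1/3$, so $r_0\ge5/9$. By induction, $r_t\ge2/3$ at odd dates and $r_t\ge5/9$ at even dates. Also $r_t\to1$, since $L_t$ is eventually constant.

Let $N$ be the total number of good titles. The actual list contains at least $\tilde g_t-(L_t-N)^+$ of them. Since $L_t\le J/3$, and $1-3N/J$ has mean zero and variance $2/J$,
$$E[(L_t-N)^+]/L_t\le E[(1-3N/J)^+]\le1/\sqrt{2J}\le1/18 .$$
So a listed title is good with probability at least $5/9-1/18=1/2$. By symmetry, agents obey. As $t\to\infty$, the surplus per title has lower limit at least $(\lfloor J/3\rfloor/J)(1-\sqrt{2/J})\ge1/3-1/\sqrt J$. □

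*Proof of Proposition 8.* Let $\sigma^*$ always recommend type $O$, test type $A$ at date 0 and type $B$ at date 1, and continue with these two only after heads. Then $\pi_0=\pi_1=0$, and $\pi_t>0$ afterward.

Take weights $w_0=5\delta/2>1$ and $w_t=\delta^t$ for $t\ge1$. Consider a type with expected payoff $-e$ and expected positive part $g$. Testing it at $t$ rather than at $t+1$ gains $(e+g)w_{t+1}-ew_t$. For type $A$, $(e,g)=(1/2,1)$, so the gain is positive when $w_{t+1}/w_t>1/3$. For type $B$, $(e,g)=(3/2,3/2)$, so it has the sign of $w_{t+1}/w_t-1/2$. The ratio is $2/5$ at $t=0$ and $\delta$ afterward. Hence $\sigma^*$ is the unique maximizer of $\sum_tw_t\pi_t$. For obedient policies, $\sum_t\delta^t\pi_t\le\sum_tw_t\pi_t$, with equality for $\sigma^*$. So $\sigma^*$ is the unique second-best policy.

Now take any equilibrium with any $J$. Describe the policy for each title by its probabilities of consumption, given the date, the type and the coin. The designer can deviate on one title by treating $A$ as $B$ and $B$ as $A$. This leaves unchanged the distribution of the signals on which her strategy acts. Her gain is therefore a continuous linear function $\Delta$ of that title's consumption probabilities. In equilibrium, $\Delta\le0$ for every title. So the average policy across titles is obedient and has $\Delta\le0$.

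At $\sigma^*$, however, $\Delta$ is a positive multiple of
$$\Big(-\frac32+\frac32\cdot\frac{\delta}{1-\delta}\Big)-\Big(-\frac12+\frac{\delta}{1-\delta}\Big)=\frac{3\delta-2}{2(1-\delta)}>0 .$$
The obedient policies with $\Delta\le0$ form a compact set that does not depend on $J$ and excludes $\sigma^*$. The maximum of welfare on this set is strictly below $W^{SB}$. □
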